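\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{mathptmx,stmaryrd}

\newcommand{\rg}[1]{\llbracket #1 \rrbracket}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Direct Proof of the Nonstochastic Characterisation of Zero-Error Capacity for Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-error capacity region of a stationary memoryless multiple access channel with two transmitters and a common message was expressed by Zafzouf, Nair and Evans, at each finite block-length, in terms of nonstochastic information. Their proof rests on the theory of maximal common variables. Here the same multi-letter characterisation is derived from the definitions alone. The argument holds for arbitrary alphabets and any finite number of transmitters, with rates corresponding to whole numbers of messages. It also shows that the region is unchanged when nonstochastic information is replaced by the logarithm of the independence number of a confusability graph.
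\end{abstract}

\section{Introduction}

In a \emph{multiple access channel} (MAC), a model that goes back to Shannon \cite{shannon61}, several transmitters share one receiver. When a vanishing probability of error is tolerated, the capacity region is known from the work of Ahlswede \cite{ahlswede} and Liao \cite{liao}, and from that of Slepian and Wolf \cite{sw} if the transmitters also hold a common message. The \emph{zero-error} criterion \cite{shannon56}, which arises in worst-case estimation and control \cite{ms}, has proved much harder to handle; see \cite{ul,os} for outer bounds on the binary adder channel.

For a point-to-point channel, Nair identified the zero-error capacity with the largest rate of \emph{nonstochastic information} $I_*$ \cite[Theorem 4.1]{nair13}, following a stochastic formula of Wolf and Wullschleger \cite{ww}. Zafzouf, Nair and Evans \cite[Theorem 1]{zne} then used $I_*$ to characterise the zero-error region of a two-transmitter MAC with a common message at every block-length. The result was extended to more transmitters in \cite[Theorem 1]{zn20}, and pairwise shared messages were treated in \cite{zn21}.

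The proofs in \cite{zne,zn20} are built on \emph{common variables} (cv's), that is, quantities computable from each of two observations. They call on three results from \cite{nair13,nair15}:
\begin{enumerate}
\item $I_*$ is the log-cardinality of the range of a maximal cv;
\item conditional $I_*$ has a similar description, in terms of cv's that are unrelated with the conditioning variable;
\item the overlap partitions on the input and output sides are in one-to-one correspondence.
\end{enumerate}
The first two yield the converse, and the third is used at each stage of the decoder.

In this paper we prove the theorem without any of these results. For the converse, we note that the output of a zero-error code determines all its inputs, so that each information term is just the logarithm of a number of messages. For achievability, we note that each conditional range contains at most one of the points chosen for the code. No cv is introduced, and the output space is never partitioned.

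The auxiliary variable and the codebook that we use are those of \cite{zne}. The two elementary observations in Lemma~\ref{lem} are not new either, as they underlie the point-to-point theorem of \cite{nair13}. Our contribution is to show that they suffice for the MAC. The characterisation remains a multi-letter one, and we do not evaluate it for particular channels.

Section~\ref{sec:model} sets out the notation and the channel model. The theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:other} applies the same proof to measures that have no cv interpretation, and Section~\ref{sec:conc} closes the paper.

\section{Zero-Error Coding over MACs with Uncertain Variables}
\label{sec:model}

We use the language of \cite{nair13} and the model of \cite{zne,zn20}.

\subsection{Ranges, Unrelatedness and Markov Chains}

An \emph{uncertain variable} (uv) $A$ is a function on a nonempty sample space. Its \emph{range} $\rg{A}$ is its set of values, and the \emph{conditional range} $\rg{A|b}$ is its set of values on the samples where another uv $B$ equals $b$. A tuple of uv's is again a uv. We write
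\begin{align*}
\rg{A|B} &:= \{\rg{A|b} : b\in\rg{B}\},\\
\rg{A|B,c} &:= \{\rg{A|b,c} : b\in\rg{B|c}\},\quad c\in\rg{C}.
\end{align*}
These are families of nonempty sets, with unions $\rg{A}$ and $\rg{A|c}$ respectively.

\begin{definition}[Unrelatedness and Markovianity \cite{nair13}]
Several uv's are \emph{unrelated} if their joint range is the Cartesian product of their ranges. A \emph{Markov uncertainty chain} $A\lra B\lra C$ holds if $\rg{A,C|b}=\rg{A|b}\times\rg{C|b}$ for all $b\in\rg{B}$.
\end{definition}

\emph{Remark:} Read one value of $A$ at a time, the chain condition says that $\rg{C|a,b}=\rg{C|b}$ for all $(a,b)\in\rg{A,B}$.

\subsection{System Model}

Fix a block-length $n\geq1$ and a number $K\geq2$ of transmitters; the setting of \cite{zne} is $K=2$. The input alphabets $\mcX_1,\dots,\mcX_K$, the noise alphabet $\mcW$ and the output alphabet $\mcY$ are arbitrary nonempty sets. Transmitter $j$ sends a sequence $X^j\in\mcX_j^n$, and we put $X=(X^1,\dots,X^K)$. The stationary memoryless MAC returns the sequence $Y\in\mcY^n$ given by
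\begin{equation}
Y_k=f(X^1_k,\dots,X^K_k,W_k),\quad k\in[1:n],
\label{mac}
\end{equation}
where $f$ is a fixed function and the noise sequence $W$ has range $\mcW^n$ and is unrelated with $X$. Let $T(x)$ be the nonempty set of outputs obtained from the input $x$ as the noise runs over $\mcW^n$. Thus $\rg{Y|x}=T(x)$ for all $x\in\rg{X}$.

A code carries a common message $M^0$ and private messages $M^1,\dots,M^K$, where $\rg{M^i}=[1:\mu^i]$. The messages and the noise are unrelated. The encoders are functions
\begin{equation}
X^j=\gamma^j(M^0,M^j),\quad j\in[1:K],
\label{code}
\end{equation}
which we abbreviate to $X=\gamma(M)$, with $M=(M^0,\dots,M^K)$. The code is \emph{zero-error} if $Y$ determines $M$, that is, if no $y$ lies in $T(\gamma(m))$ for two different message tuples $m$.

A \emph{rate tuple} is a tuple $(R^0,\dots,R^K)$ of the form
\begin{equation}
R^i=(\log_2\mu^i)/n,\quad \mu^i\in\{1,2,\dots\}.
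\label{rate}
\end{equation}
The \emph{zero-error $n$-capacity region} $\mcC_{0,n}$ consists of the rate tuples of all zero-error codes of block-length $n$.

\section{Nonstochastic Information and the Zero-Error Capacity Region}
\label{sec:main}

\subsection{Preliminaries on Overlap Partitions}

Let $\mcF$ be a nonempty family of nonempty sets. The cardinality of an infinite set is taken to be $\infty$.

\begin{definition}[Overlap Partition \cite{nair13}]
Two points of $\bigcup\mcF$ are \emph{overlap connected} if they lie in the first and last sets of a finite sequence of members of $\mcF$ in which consecutive sets intersect. The classes of this equivalence relation form the \emph{overlap partition} $\mcF_*$.
\end{definition}

\begin{definition}[Nonstochastic Information \cite{nair13,nair15}]
For uv's $A$, $B$ and $C$,
\begin{align}
I_*[A;B]&:=\log_2\big|\rg{A|B}_*\big|,\label{info}\\
I_*[A;B|C]&:=\min_{c\in\rg{C}}\log_2\big|\rg{A|B,c}_*\big|.\label{cinfo}
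\end{align}
\end{definition}

We need only the following two properties.

\begin{lemma}
\label{lem}
(a) If every member of $\mcF$ is a singleton, then $|\mcF_*|=|\bigcup\mcF|$.

(b) For each positive integer $\mu\leq|\mcF_*|$, there are $\mu$ distinct points of $\bigcup\mcF$, no two of which lie in the same member of $\mcF$.
\end{lemma}

\begin{IEEEproof}
(a) Intersecting singletons are equal, so each point is connected only to itself. (b) Take points from $\mu$ different classes, and note that two points in the same member of $\mcF$ are connected.
\end{IEEEproof}

\subsection{MAC Zero-Error Capacity from the Definitions}

\begin{theorem}[\cite{zne} for $K=2$; \cite{zn20} for general $K$]
\label{main}
Let $X$ be an input to the MAC \eqref{mac}, with output $Y$, and let $U$ be an auxiliary uv. Denote by $\mcR(U,X)$ the set of rate tuples \eqref{rate} satisfying
\begin{align}
nR^0&\leq I_*[U;Y],\label{r0}\\
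nR^j&\leq I_*[X^j;Y|U],\quad j\in[1:K].\label{rj}
\end{align}
Then $\mcC_{0,n}$ is the union of the sets $\mcR(U,X)$ over all $U,X$ such that
\begin{align}
\rg{X|u}&=\rg{X^1|u}\times\dots\times\rg{X^K|u},\quad u\in\rg{U},\label{c1}\\
\rg{Y|u,x}&=T(x),\quad (u,x)\in\rg{U,X}.\label{c2}
\end{align}
\end{theorem}

\emph{Remarks:} For $K=2$, condition \eqref{c1} is the chain $X^1\lra U\lra X^2$. Since $T(x)=\rg{Y|x}$, condition \eqref{c2} is the chain $U\lra X\lra Y$. These are the two hypotheses of \cite{zne}.

The integrality of $2^{nR^i}$ comes from the definition of rate in \cite{zne}, and is written into the theorem in \cite{zn20}. Nothing is lost by it. Each right-hand side of \eqref{r0}--\eqref{rj} is infinite or the logarithm of an integer, so a real tuple satisfies these bounds exactly when it does so with each $2^{nR^i}$ rounded up. Hence, if all nonnegative real tuples are admitted to $\mcR(U,X)$, the union consists of those that some zero-error code meets or exceeds in every coordinate.

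\subsubsection{Proof of Converse}

Take a zero-error code and put $U=M^0$. Given $U=u$, the tuple $(M^1,\dots,M^K,W)$ ranges over a product set, and $X^j$ depends on $M^j$ alone. Therefore
\[
\rg{X,W|u}=\rg{X^1|u}\times\dots\times\rg{X^K|u}\times\mcW^n,
\]
which gives both \eqref{c1} and \eqref{c2}.

The output determines $M$, and hence $U$ and $X$. The families $\rg{U|Y}$ and $\rg{X^j|Y,u}$ thus consist of singletons, and Lemma~\ref{lem}(a) gives, for all $u$ and $j$,
\begin{align*}
\big|\rg{U|Y}_*\big|&=\big|\rg{U}\big|=\mu^0,\\
\big|\rg{X^j|Y,u}_*\big|&=\big|\rg{X^j|u}\big|=\mu^j.
\end{align*}
The last equality holds because $\gamma^j(u,\cdot)$ is injective: otherwise two message tuples would have the same input, and so the same outputs. Hence \eqref{r0}--\eqref{rj} hold, with equality. \hfill$\blacksquare$

\subsubsection{Proof of Achievability}

Let $U,X,Y$ satisfy \eqref{c1}--\eqref{c2}, take a rate tuple in $\mcR(U,X)$, and put $\mu^i=2^{nR^i}$. All ranges below refer to these given uv's.

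\paragraph{Codebook Generation}
By \eqref{r0} and Lemma~\ref{lem}(b), there are distinct points $u(1),\dots,u(\mu^0)$ of $\rg{U}$, no two in the same set $\rg{U|y}$. Likewise, by \eqref{rj}, for each $m^0$ and $j$ there are distinct points $\gamma^j(m^0,1),\dots,\gamma^j(m^0,\mu^j)$ of $\rg{X^j|u(m^0)}$, no two in the same set $\rg{X^j|y,u(m^0)}$. These define the encoders \eqref{code}.

\paragraph{Zero Error}
Let $y\in T(\gamma(m))$. By \eqref{c1} we have $(u(m^0),\gamma(m))\in\rg{U,X}$, and then \eqref{c2} gives $(u(m^0),\gamma(m),y)\in\rg{U,X,Y}$. In particular,
\[
u(m^0)\in\rg{U|y},\qquad \gamma^j(m^0,m^j)\in\rg{X^j|y,u(m^0)}.
\]
By construction, only one $m^0$ satisfies the first relation, and for this $m^0$ only one $m^j$ satisfies the second. So $y$ determines $m$. \hfill$\blacksquare$

\section{Characterisations without Connectedness}
\label{sec:other}

Overlap connectedness entered the proof only through Lemma~\ref{lem}. The number of overlap classes can therefore be exchanged for any other count with the same two properties.

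\begin{theorem}
\label{general}
Let $N$ assign a value in $\{1,2,\dots,\infty\}$ to each nonempty family $\mcF$ of nonempty sets. Suppose that both parts of Lemma~\ref{lem} hold with $N(\mcF)$ in place of $|\mcF_*|$. Then Theorem~\ref{main} remains true when the same replacement is made in \eqref{info} and \eqref{cinfo}.
\end{theorem}

\begin{IEEEproof}
The converse above uses the count only through part (a), and the achievability proof only through part (b).
\end{IEEEproof}

\emph{Remarks:} Join two points of $\bigcup\mcF$ when some member of $\mcF$ contains both. This is the confusability graph of \cite{shannon56}. Its independence number $\alpha(\mcF)$, the supremum of the sizes of its finite independent sets, has both properties by definition. Hence $\log_2\alpha$ yields the same region $\mcC_{0,n}$ as $I_*$.

This choice has no cv interpretation. If $\rg{A|B}=\{\{0,1\},\{1,2\}\}$, then $\alpha=2$, whereas any identity $g(A)=h(B)$ forces $g(0)=g(1)=g(2)$, so that every cv is constant. The proof in Section~\ref{sec:main} thus applies even where decoding by a cv is unavailable.

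\section{Conclusion}
\label{sec:conc}

The nonstochastic characterisation of the finite block-length zero-error region of a MAC with a common message was proved from the definition of the overlap partition, with no appeal to common variables. The converse was reduced to counting messages, and achievability to the fact that a conditional range holds at most one chosen point. Since the same two steps work for the independence number, the characterisation does not depend on the finer structure of $I_*$. Evaluating the union over inputs for specific channels remains the hard part of the zero-error problem.

\end{document}
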